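# The Smallest Action Model for a Communication Pattern

Claude

*Autonomous unpublished manuscript*

**Abstract.** How many actions does it take to say who hears whom? Castañeda, van Ditmarsch, Rosenblueth, and Velázquez showed that, on interpreted systems with $n$ agents and $k$ variables per agent, one round of a communication pattern $\mathbf R$ is update equivalent to an action model with $|\mathbf R|\,2^{nk}$ actions. We show how far this bound can be lowered. The least number of actions is $2^{\rho k+o(k)}$ for an exponent $\rho\le n-1$ depending on the pattern. For a single graph it is exactly $2^{\sigma k}$, where $\sigma$ is $n$ minus the number of sink components. For any pattern, $\rho$ lies between the largest such $\sigma$ and twice that number, and the factor two is optimal. Already with three agents and two graphs, $\rho$ can be $3/2$. Our main theorem realizes every linear max-min problem with integer coefficients over the normalized almost entropic cone as such an exponent, up to sign and a computable integer. Combined with a theorem of Yashfe, this makes it undecidable whether $\rho\le d$ for a given pattern and integer $d$. Combined with a theorem of Chen, it makes $\rho<d$ undecidable even for patterns with a bounded number of graphs.

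## 1 Introduction

An action model [2] describes an update by listing what may be communicated. A communication pattern [4, 12] only lists who may hear whom, as do the related updates of [1, 3]. Castañeda, van Ditmarsch, Rosenblueth, and Velázquez [5] proved that the two mechanisms are incomparable in update expressivity. They also obtained a positive result. On interpreted systems over a finite set $P$ of variables, every pattern $\mathbf R$ has the same effect as an *induced action model* with $|\mathbf R|\,2^{|P|}$ actions, one for each graph and valuation.

That is the size of one construction. We ask for the size of the best one. Let each of $n$ agents have $k$ variables, put $q=2^k$, and let $\mu_k(\mathbf R)$ be the least number of actions that suffices. The bound of [5] is $\mu_k(\mathbf R)\le|\mathbf R|\,q^n$.

A factor $q$ can always be saved, because an agent can combine what she observes of the action with her own variables. For some patterns nothing more can be saved, and for immediate snapshot at most a further factor $n$. In general $\mu_k(\mathbf R)=q^{\rho(\mathbf R)+o(1)}$. If the communication graph is commonly known, the exponent $\rho$ is found by counting strongly connected components. If it is not, an agent must make the same observations in all graphs that she cannot tell apart. We show that this requirement can nearly double the exponent, and that it can encode linear optimization over the limits of entropy vectors. Consequently the exponent is easy to estimate within a factor two, whereas comparing it to a given integer is undecidable. The two undecidability corollaries use theorems from the preprints [13] and [9]. Our other results do not depend on those.

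The closest earlier work on size is by Velázquez, Castañeda, and Rosenblueth [12]. They argue informally that coordinated attack needs an action for every input. They also give a six-action model for immediate snapshot with two agents and binary inputs. Its first round is the case $n=2$, $k=1$ of our first construction in Prop. 7. Minimizing a *given* action model is studied in [15]. The size of messages, which is a different measure, is studied in [11].

We borrow three ideas from information theory. First, the exponent for a single graph is the optimal length of a single-uniprior index code, found by Ong, Ho, and Lim [10]. Our Prop. 6 adapts their result to a setting where no agent may learn more than she is sent. Second, encoding entropy vectors in a coding problem goes back to Chan and Grant [6]. Chen [8] uses entropy inequalities to prove undecidability for index coding with general side information. In our problem each agent knows only her own variables, and the difficulty comes from her uncertainty about the graph. Third, we turn entropies into cardinalities with the type classes of Chan and Yeung [7].

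Sect. 2 gives the definitions and a combinatorial description of the action models for a pattern. Sect. 3 proves general upper and lower bounds, and Sect. 4 shows that the factor two between them is optimal. Sect. 5 proves the main theorem and derives undecidability.

## 2 Communication patterns and their action models

### 2.1 Structures

Let $A$ be a set of $n$ agents, each having $k\ge1$ local variables. Put $F=\{0,1\}^k$, with bitwise addition modulo $2$, and $q=2^k$. A *valuation* is an element $x\in F^A$. We write $x_B$ for its restriction to $B\subseteq A$, and $\delta_x$ for the conjunction of literals describing it. We put $[m]=\{1,\dots,m\}$.

An *epistemic model* $M=(W,\sim,L)$ has an equivalence relation $\sim_a$ on $W$ for each agent and a map $L:W\to F^A$. We put ${\sim_B}=\bigcap_{a\in B}\sim_a$. The model is an *interpreted system* if $w\sim_a v$ holds exactly when $L(w)_a=L(v)_a$. The *full system* $M_k$ is the interpreted system with $W=F^A$ and $L$ the identity.

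A *communication graph* $R$ is a reflexive relation on $A$, and $Ra=\{b\mid (b,a)\in R\}$. If $b\in Ra$ we say that $a$ *hears* $b$. We leave out the loops when describing a graph. A *communication pattern* $\mathbf R$ is a nonempty set of graphs. The model $M\odot\mathbf R$ has domain $W\times\mathbf R$, with
$$(w,R)\sim_a(v,R')\quad\text{iff}\quad Ra=R'a\text{ and }w\sim_{Ra}v.$$

An *action model* $\mathbf U=(E,\sim,\mathsf{pre})$ has a finite set $E$ of actions, equivalence relations $\sim_a$ on $E$, and preconditions in the logic of distributed knowledge. The model $M\otimes\mathbf U$ has domain $\{(w,e)\mid M,w\models\mathsf{pre}(e)\}$, with
$$(w,e)\sim_a(v,f)\quad\text{iff}\quad w\sim_av\text{ and }e\sim_af.$$
In both updates a pair inherits the valuation of its first component.

A *collective bisimulation* is a relation that preserves valuations and satisfies the forth and back conditions for every $\sim_B$ with $B\neq\emptyset$. Related worlds satisfy the same formulas.

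### 2.2 Size

The following is the update equivalence of [5], restricted to interpreted systems, with all graphs and all actions taken as points.

**Definition 1 (Representation).** An action model $\mathbf U$ *represents* $\mathbf R$ if for every interpreted system $M$ there is a collective bisimulation between $M\odot\mathbf R$ and $M\otimes\mathbf U$ that links each $(w,R)$ to some $(w,e)$, and each $(w,e)$ to some $(w,R)$. The least number of actions of such a model is $\mu_k(\mathbf R)$.

As in [5], we count actions and disregard the length of preconditions. The problem is then combinatorial.

**Definition 2 (Scheme).** A *scheme* for $\mathbf R$ consists of a finite set $E$ with equivalence relations $\sim_a$, and a partial function $\gamma:F^A\times E\to\mathbf R$, such that:

- **(S1)** For all $x\in F^A$ and $R\in\mathbf R$ there is an $e$ with $\gamma(x,e)=R$.
- **(S2)** If $\gamma(x,e)=R$, $\gamma(y,f)=R'$, $x_a=y_a$, and $e\sim_af$, then $Ra=R'a$ and $x_{Ra}=y_{Ra}$.
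- **(S3)** Let $\gamma(x,e)=R$, $R'\in\mathbf R$, $y\in F^A$, and $B\ne\emptyset$. If $Ra=R'a$ and $x_{Ra}=y_{Ra}$ for all $a\in B$, then $\gamma(y,f)=R'$ for some $f\sim_Be$.

**Lemma 3.** *The number $\mu_k(\mathbf R)$ is the least size $|E|$ of a scheme for $\mathbf R$.*

*Proof.* Let $\mathbf U$ represent $\mathbf R$, and take the bisimulation for $M_k$. In the world $(x,R)$ of $M_k\odot\mathbf R$, agent $a$ knows the value of a given variable of $b$ iff $b\in Ra$. So distinct worlds of that model are distinguished by formulas. Each world $(x,e)$ of $M_k\otimes\mathbf U$ is therefore linked to exactly one world $(x,R)$, and we put $\gamma(x,e)=R$. Then (S1) follows from Def. 1, and (S2) and (S3) follow from the two directions of the bisimulation.

Conversely, given a scheme, let $\mathsf{pre}(e)$ be the disjunction of the $\delta_x$ for which $\gamma(x,e)$ is defined. For an interpreted system $M$, link $(w,e)$ to $(w,\gamma(L(w),e))$. Valuations are preserved, and by (S1) every $(w,R)$ is linked. If $(w,e)\sim_B(v,f)$, then the linked worlds are $\sim_B$-related, by (S2) and because $M$ is an interpreted system. If $(w,\gamma(L(w),e))\sim_B(v,R')$, then (S3) gives $f\sim_Be$ with $\gamma(L(v),f)=R'$. Since graphs are reflexive, $w\sim_Bv$, and so $(w,e)\sim_B(v,f)$. ∎

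In particular, $\mu_k(\mathbf R)$ can be computed from $k$ and $\mathbf R$ by exhaustive search.

**Lemma 4.** *The exponent*
$$\rho(\mathbf R):=\lim_{k\to\infty}\tfrac1k\log_2\mu_k(\mathbf R)$$
*exists and equals $\inf_k\frac1k\log_2\mu_k(\mathbf R)$.*

*Proof.* Take schemes for $k$ and for $k'$ variables per agent, and give $E\times E'$ the product relations. Write a valuation for $k+k'$ variables per agent as $(x,x')$. Map $((x,x'),(e,e'))$ to $R$ if $\gamma(x,e)=\gamma'(x',e')=R$, and leave the map undefined otherwise. Conditions (S1)–(S3) follow by applying them in both components. Hence $\mu_{k+k'}\le\mu_k\mu_{k'}$, and Fekete's lemma applies. ∎

### 2.3 Entropy

Some of our lower bounds use a random valuation $X$ and a random action $\mathsf e$ such that always $\gamma(X,\mathsf e)=R$, for a fixed graph $R$. Write $[\mathsf e]_a$ for the $\sim_a$-class of $\mathsf e$. By (S2),
$$X_a\text{ and }[\mathsf e]_a\text{ together determine }X_{Ra}.\tag{1}$$
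In those proofs $H$ is Shannon entropy to base $q$. Thus a uniform element of $F$ has entropy $1$, and $H(\mathsf e)\le\log_q|E|$.

## 3 Smaller action models for interpreted systems

All our upper bounds come from one construction. A *signal* for an agent $a$ and a set $S\ni a$ is a function $\varphi_{a,S}$ on $F^S$ such that $x_a$ and $\varphi_{a,S}(x_S)$ together determine $x_S$. For $S=\{a\}$ we always take a constant signal.

**Lemma 5.** *Choose a signal for each pair $(a,S)$ such that $S=Ra$ for some $R\in\mathbf R$. Put $\Phi_R(x)=(\varphi_{a,Ra}(x_{Ra}))_{a\in A}$. Then*
$$\mu_k(\mathbf R)\le\sum_{R\in\mathbf R}|\Phi_R(F^A)|.$$

*Proof.* The actions are the pairs $(R,u)$ with $u\in\Phi_R(F^A)$. Let $(R,u)\sim_a(R',u')$ iff $Ra=R'a$ and $u_a=u'_a$. Let $\gamma(x,(R,u))=R$ if $u=\Phi_R(x)$, and leave it undefined otherwise. Condition (S1) is clear, and (S2) is the defining property of signals. For (S3), take $f=(R',\Phi_{R'}(y))$. ∎

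A *sink* of $R$ is a strongly connected component none of whose members is heard outside it. Let $\sigma(R)$ be $n$ minus the number of sinks, and let $\sigma(\mathbf R)=\max_{R\in\mathbf R}\sigma(R)$.

**Proposition 6.** *For every pattern, $\mu_k(\mathbf R)\ge q^{\sigma(\mathbf R)}$. For a single graph, $\mu_k(\{R\})=q^{\sigma(R)}$.*

*Proof.* Let $R\in\mathbf R$ have $s$ sinks, and choose one agent in each. Suppose that $\gamma(x,e)=\gamma(y,e)=R$, and that $x$ and $y$ agree on the chosen agents. By (S2), agreement on $a$ implies agreement on $Ra$. Every agent has a path to a chosen agent, so $x=y$. Each action thus has $\gamma(x,e)=R$ for at most $q^s$ valuations $x$, and (S1) gives $|E|\ge q^{n-s}$.

For the upper bound, let the signal of $a$ have one entry for each $b\in Ra\setminus\{a\}$. This entry is $x_b+x_a$ if $b$ lies in a sink, and $x_b$ otherwise. In the first case $a$ lies in the same sink. So $\Phi_R(x)$ is unchanged if, for each sink, we add one element of $F$ to all its coordinates. This is a free action of the group $F^s$, so $\Phi_R$ takes at most $q^{n-s}$ values. ∎

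For example, resolving the distributed knowledge of a nonempty group $B$, as in [1], takes exactly $q^{|B|-1}$ actions.

The signals just used depend on the whole graph, which in a general pattern an agent does not know. Two simpler choices are always available.

**Proposition 7.** *For every pattern, $\mu_k(\mathbf R)\le|\mathbf R|\,q^{\min\{n-1,\,2\sigma(\mathbf R)\}}$. Hence*
$$\sigma(\mathbf R)\le\rho(\mathbf R)\le\min\{n-1,\,2\sigma(\mathbf R)\}.$$

*Proof.* First take $\varphi_{a,S}(x_S)=(x_b+x_a)_{b\in S\setminus\{a\}}$. Adding one element of $F$ to all coordinates leaves $\Phi_R$ unchanged, so $\Phi_R$ takes at most $q^{n-1}$ values.

Next take $\varphi_{a,S}(x_S)=x_{S\setminus\{a\}}$. Let $R$ have $s_1$ singleton sinks and $s_2$ larger sinks. Then $\Phi_R$ ignores the singleton sinks, and takes at most $q^{n-s_1}$ values. Since $2s_2\le n-s_1$, we have $n-s_1\le2(n-s_1-s_2)=2\sigma(R)$. ∎

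Call $a$ a *root* of $R$ if every agent has a directed path to $a$ in $R$.

**Proposition 8.** *If some agent is a root of $r$ graphs of $\mathbf R$, then $\mu_k(\mathbf R)\ge r\,q^{n-1}$. In particular, if all graphs have a common root, then $\mu_k(\mathbf R)=|\mathbf R|\,q^{n-1}$.*

*Proof.* Let $a$ be that agent, and count the pairs $(x,e)$ such that $a$ is a root of $\gamma(x,e)$. By (S1) there are at least $rq^n$. Suppose $(x,e)$ and $(y,e)$ are such pairs with $x_a=y_a$. By (S2), agreement of $x$ and $y$ propagates backwards along the edges of $\gamma(x,e)$, so $x=y$. Each action therefore occurs in at most $q$ pairs. The equality follows with Prop. 7. ∎

**Example 9 (Immediate snapshot).** The pattern $\mathbf{IS}$ has one graph for each ordered partition of $A$. An agent hears her own class and all earlier classes. Every member of the last class is a root, so some agent is a root of at least $|\mathbf{IS}|/n$ graphs. Therefore
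$$\tfrac1n|\mathbf{IS}|\,q^{n-1}\le\mu_k(\mathbf{IS})\le|\mathbf{IS}|\,q^{n-1}.$$

## 4 Uncertainty about the graph can nearly double the exponent

Suppose that $a$ hears $b$. If $b$ also hears $a$, the cheap signal is $x_a+x_b$. If instead several agents listen to $b$, the cheap signal is $x_b$. When $a$ cannot tell these cases apart, she has to compromise.

For $m\ge1$, the pattern $\mathbf{Star}_m=\{R_0,\dots,R_m\}$ has agents $b,o,a_1,\dots,a_m$. In $R_0$, the agents $o,a_1,\dots,a_m$ hear $b$. In $R_i$ with $i\geq 1$, the agents $a_i$ and $b$ hear each other. There are no other edges. Each graph has $\sigma=1$, so that on its own it needs only $q$ actions.

**Proposition 10.** *We have $\rho(\mathbf{Star}_m)=2-\frac1{m+1}$. Hence the constant $2$ in Prop. 7 cannot be lowered.*

*Proof.* **Upper bound.** Let $m+1$ divide $k$, and let $\pi:F\to F$ keep the first $k/(m+1)$ bits and set the others to zero. Choose these signals:

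- $x_b$, when $o$ hears $b$;
- $x_b+\pi x_{a_i}$, when $a_i$ hears $b$;
- $(x_b+\pi x_{a_i},\ x_{a_i}+\pi x_{a_i})$, when $b$ hears $a_i$.

In each case the agent can decode with her own value. The tuple $\Phi_{R_0}(x)$ is determined by $x_b,\pi x_{a_1},\dots,\pi x_{a_m}$. For $i\ge1$, the tuple $\Phi_{R_i}(x)$ is determined by the signal of $b$. Each takes at most $q^{1+m/(m+1)}$ values, and Lemma 5 applies.

**Lower bound.** Take any scheme. Let $X_o=0$, and let $X_b$ and the $X_i:=X_{a_i}$ be independent and uniform. Write $X_{<i}=(X_1,\dots,X_{i-1})$. By (S1), choose $\mathsf e_0$ as a function of $X$ with $\gamma(X,\mathsf e_0)=R_0$. Since $R_0a_i=R_ia_i$, by (S3) we can choose $\mathsf e_i\sim_{a_i}\mathsf e_0$ with $\gamma(X,\mathsf e_i)=R_i$. Put
$$Y_i=[\mathsf e_0]_{a_i}=[\mathsf e_i]_{a_i},\qquad t_i=H(X_b\mid Y_i,X_{<i}).$$
By (1) for $b$, the pair $(\mathsf e_i,X_b)$ determines $X_i$. Hence
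$$2=H(X_b,X_i\mid X_{<i})\le H(\mathsf e_i)+H(X_b\mid\mathsf e_i,X_{<i})\le H(\mathsf e_i)+t_i.$$
By (1) for $a_i$, we have $H(X_b,X_i\mid Y_i,X_{<i})\le1$, so $H(X_i\mid X_b,Y_i,X_{<i})\le1-t_i$. By (1) for $o$, the action $\mathsf e_0$ determines $X_b$. It also determines every $Y_i$. Hence
$$m+1=H(X)\le H(\mathsf e_0)+\sum_{i=1}^m(1-t_i).$$
Adding these $m+1$ inequalities gives $2m+1\le(m+1)\log_q|E|$. ∎

For $m=1$ we have three agents, two graphs, and exponent $3/2$. Both numbers are minimal for a fractional exponent, by Props. 6 and 7.

## 5 Comparing the exponent to an integer is undecidable

The *entropy vector* of finite-valued random variables $Z_1,\dots,Z_m$ maps each $I\subseteq[m]$ to the entropy of $(Z_i)_{i\in I}$ in bits. The closure $\overline{\Gamma^*_m}$ of the set of these vectors is the *almost entropic cone*. It is a convex cone [14]. It therefore contains every vector $I\mapsto H(Z_I\mid Y)$ of conditional entropies, for finite-valued $Y$ and any base greater than one. Its members are monotone and vanish at $\emptyset$, so
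$$K_m=\{h\in\overline{\Gamma^*_m}\mid h([m])\le1\}$$
is compact.

**Theorem 11.** *Let $\ell_1,\dots,\ell_T$ be linear forms in the coordinates $h(I)$, $I\subseteq[m]$, with integer coefficients. Let $\Lambda\ge1$ and $z_1,\dots,z_T$ be integers. From these data one can compute a set of agents, a communication pattern $\mathbf R$ for them, and an integer $d$, such that*
$$\rho(\mathbf R)=d-\max_{h\in K_m}\ \min_{t\in[T]}\ \bigl(\Lambda\ell_t(h)-z_t\bigr).$$
*The number of graphs of $\mathbf R$ has a bound depending only on $m$ and the forms, and not on $\Lambda$ or the $z_t$.*

The pattern consists of blocks of agents. The head of a block hears the same agents in every graph. What the head's observation leaves undetermined about the block is described by a vector in $K_m$. Each graph tests one conditional entropy of that vector, and can use fewer actions when it is large.

*Proof.* **Normal form.** We may maximize over $K_m^{=}=\{h\in K_m\mid h([m])=1\}$ instead, after increasing $m$ by one. Indeed, a member $h$ of $K_m$ extends to $K^=_{m+1}$ by an independent variable of entropy $1-h([m])$, and a member of $K^=_{m+1}$ restricts to $K_m$.

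A *test* is a pair $\tau=(i,I)$ with $i\in[m]$ and $I\subseteq[m]$. Its value is $h(\tau)=h(I\cup\{i\})-h(I)\ge0$. On $K_m^=$ we have
$$h(I)=\sum_{i\in I}h(i,\,I\cap[i-1]),\qquad -h(I)=-1+\sum_{i\notin I}h(i,\,I\cup[i-1]).$$
So every $\ell_t$ is a sum of values of tests minus an integer $w_t$. By adding copies of the test $(1,\{1\})$, whose value is zero, we give all these sums the same length $N\geq 1$:
$$\ell_t(h)=\sum_{r\in\mathbb Z_N}h(\tau_{t,r})-w_t\qquad(h\in K_m^=).$$
Choose an integer $z$ such that $p_t:=\Lambda w_t+z_t+z\ge m$ for all $t$. Put $J=\Lambda N$ and $d=J(m+1)+z$, and define
$$\mathrm{cost}_t(h)=J(m+1)+p_t-\Lambda\sum_{r\in\mathbb Z_N}h(\tau_{t,r}).$$
On $K_m^=$ this equals $d-(\Lambda\ell_t(h)-z_t)$. It therefore suffices to construct $\mathbf R$ with
$$\rho(\mathbf R)=\min_{h\in K_m^=}\max_t\ \mathrm{cost}_t(h).\tag{2}$$

**The pattern.** The agents are an *observer* $o$, *tags* $a_1,\dots,a_p$ with $p=\max_tp_t$, and a *block* $b^j_0,\dots,b^j_m$ for each $j\in[J]$. We call $b_0^j$ the *head* of block $j$. For each $t\in[T]$ and $r\in\mathbb Z_N$ there is a graph $R_{t,r}$. In it the observer hears $a_1,\dots,a_{p_t}$, and block $j$ *runs* the test $(i,I)=\tau_{t,\,j+r}$. This means that:

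- the head $b_0^j$ hears all of block $j$;
- the agent $b_i^j$ hears all of block $j$ and the tags $a_u$ with $u\in I$;
- the observer hears the agents $b_u^j$ with $u\in I$.

There are no other edges. The pattern has at most $TN$ graphs.

**Lower bound.** Take any scheme, for any $k$. Let $X_o=0$, and let all other coordinates of $X$ be independent and uniform. Write $X^j=(X_0^j,\dots,X_m^j)$ for the values in block $j$, and $X^{<j}$ for those in the earlier blocks.

By (S1), choose $\mathsf e_{1,0}$ as a function of $X$ with $\gamma(X,\mathsf e_{1,0})=R_{1,0}$. Let $B$ be the set of heads. Each head hears the same agents in all graphs. So by (S3) we can choose, for all other $t,r$, an action $\mathsf e_{t,r}\sim_B\mathsf e_{1,0}$ with $\gamma(X,\mathsf e_{t,r})=R_{t,r}$. The class $Y^j=[\mathsf e_{t,r}]_{b_0^j}$ does not depend on $t$ or $r$. Define
$$h^j(I)=H(X_I^j\mid Y^j,X^{<j})\qquad(I\subseteq[m]).$$
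By (1), the pair $(Y^j,X_0^j)$ determines $X^j$. Thus $h^j([m])\le1$, and $h^j\in K_m$.

Fix $t$ and $r$, write $\mathsf e=\mathsf e_{t,r}$, and let block $j$ run $(i,I)$. Since $X_o$ is constant, (1) shows that $\mathsf e$ determines all values heard by the observer. These include $X_I^j$ and the values of the first $p_t$ tags. Also by (1), the pair $(\mathsf e,X_i^j)$ determines $X^j$. Therefore
$$H(X^j\mid\mathsf e,X^{<j})=H(X_i^j\mid\mathsf e,X^{<j})\le H(X_i^j\mid X_I^j,Y^j,X^{<j})=h^j(i,I).$$
The blocks and the first $p_t$ tags have joint entropy $J(m+1)+p_t$. The chain rule gives
$$J(m+1)+p_t\le H(\mathsf e)+\sum_jH(X^j\mid\mathsf e,X^{<j})\le\log_q|E|+\sum_jh^j(\tau_{t,\,j+r}).$$
Average this over $r\in\mathbb Z_N$. With $\bar h=\frac1J\sum_jh^j\in K_m$, we obtain $\log_q|E|\ge\mathrm{cost}_t(\bar h)$ for every $t$.

Let $h=\bar h/\bar h([m])$, or any member of $K_m^=$ if $\bar h=0$. Then $h\in K_m^=$, and $h(\tau)\ge\bar h(\tau)$ for every test. Hence $\log_q|E|\ge\max_t\mathrm{cost}_t(h)$. This proves "$\ge$" in (2).

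**Upper bound.** Fix $h\in K_m^=$ and $\varepsilon>0$. For $C\subseteq F^{\{0,\dots,m\}}$ and $I\subseteq[m]$, let $C_I$ be the projection of $C$ to $I$. We first find, for arbitrarily large $k$, a set $C$ such that:

- (a) the map $c\mapsto c_0$ is injective on $C$;
- (b) for each $I\subseteq[m]$, all fibres of $C\to C_I$ have size $|C|/|C_I|$;
- (c) $\bigl|\log_q|C_I|-h(I)\bigr|\le\varepsilon$ for each $I\subseteq[m]$.

As in [7], we use a type class. Take $Z_1,\dots,Z_m$ with rational probabilities whose entropy vector $g$ has $g([m])>0$ and $|g(I)/g([m])-h(I)|<\varepsilon$ for all $I$. Let $\lambda$ be a multiple of the denominators. Let $C$ consist of the $m$-tuples of words of length $\lambda$ in which each outcome of $(Z_1,\dots,Z_m)$ occurs as a column with frequency exactly its probability.

Permutations of the $\lambda$ positions act transitively on $C$ and commute with projections, which gives (b). Each $|C_I|$ is a multinomial coefficient, and Stirling's formula gives $\log_2|C_I|=\lambda g(I)+O(\log\lambda)$. With $k=\lceil\log_2|C|\rceil$, condition (c) holds for large $\lambda$. Since $|C|\le q$, we can rename the words in each coordinate injectively by elements of $F$, and add a coordinate $0$ satisfying (a).

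Next we cover $F^{m+1}$ by translates of $C$. Choose $\lceil(m+1)k\,q^{m+1}/|C|\rceil$ translates independently and uniformly. A given point is missed with probability at most $\exp(-(m+1)k)<q^{-(m+1)}$. So there is a set $V$ with
$$V+C=F^{m+1},\qquad |V|\le2(m+1)k\,q^{m+1}/|C|.$$
For every $x\in F^{m+1}$, fix a decomposition $x=v(x)+c(x)$ with $v(x)\in V$ and $c(x)\in C$.

For each $I$, number the elements of every fibre of $C\to C_I$ from $1$ to $|C|/|C_I|$, and let $\nu_I(c)$ be the number of $c$. For a test $(i,I)$ put
$$\theta_{i,I}(x)=\bigl(v(x),\ c(x)_I,\ \nu_{I\cup\{i\}}(c(x))\bigr).$$
The number of values of $\theta_{i,I}$ is at most
$$|V|\cdot|C_I|\cdot\frac{|C|}{|C_{I\cup\{i\}}|}\le2(m+1)k\;q^{\,m+1-h(i,I)+2\varepsilon}.\tag{3}$$

We now choose signals. Here $x$ denotes the values in the block of the agent concerned.

- A head receives $v(x)$. From $x_0$ she computes $c(x)_0$, then $c(x)$ by (a), and then $x$.
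- An agent $b_i^j$ with $i\ge1$ who hears her block and the tags indexed by $I$ receives $\theta_{i,I}(x)$ and the values of those tags. This is well defined, because the set of agents she hears determines $I$. From $x_i$ she computes $c(x)_i$. She then has $c(x)_{I\cup\{i\}}$ and the number of $c(x)$ in that fibre, and so recovers $x$.
- The observer receives the values of all other agents that she hears.

If a block runs $(i,I)$, then $\theta_{i,I}(x)$ determines both $v(x)$ and $x_I=v(x)_I+c(x)_I$. As $p_t\ge m$, the whole tuple $\Phi_{R_{t,r}}$ is thus determined by the values of the first $p_t$ tags and one value of $\theta$ per block. As $j$ ranges over $[J]$, the index $j+r$ takes each value in $\mathbb Z_N$ exactly $\Lambda$ times. Lemma 5 and (3) give
$$\mu_k(\mathbf R)\le TN\,\bigl(2(m+1)k\bigr)^J\,q^{\,\max_t\mathrm{cost}_t(h)+2J\varepsilon}.$$
Letting $k\to\infty$ and then $\varepsilon\to0$ proves "$\le$" in (2). ∎

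**Corollary 12.** *Every rational number in $[0,1)$ is the fractional part of the exponent of some communication pattern.*

*Proof.* Take $\ell_t(h)=h([t])-h([t-1])$ and $z_t=0$ for $t\in[m]$. These forms sum to at most $1$ on $K_m$, and independent variables make them all equal to $1/m$. So $\rho=d-\Lambda/m$, where $\Lambda$ and $m$ are arbitrary positive integers. ∎

Yashfe [13, Theorem 1] proved that no algorithm decides, given $m$ and an integer vector $g$, whether $g\in\overline{\Gamma^*_m}$. In the next two corollaries the set of agents is part of the input.

**Corollary 13.** *It is undecidable, given a pattern $\mathbf R$ and an integer $d$, whether $\rho(\mathbf R)\le d$, that is, whether $2^{dk+o(k)}$ actions suffice to represent $\mathbf R$.*

*Proof.* Given $g$, put $\Lambda=\max\{1,g([m])\}$. Apply Theorem 11 to the expressions $\pm(\Lambda h(I)-g(I))$ for $I\subseteq[m]$. Then
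$$\rho(\mathbf R)=d+\min_{h\in K_m}\max_I|\Lambda h(I)-g(I)|.$$
This is at most $d$ iff $g/\Lambda\in K_m$, which holds iff $g\in\overline{\Gamma^*_m}$. ∎

For the strict inequality we can also bound the number of graphs. Call an entropy vector *binary linear* if each of its variables is a tuple of linear functions of finitely many independent fair bits. Such vectors have integer entries and can be effectively enumerated. We use the following case of a theorem of Chen [9, Theorem 1].

> For every computably enumerable $D\subseteq\mathbb Q^3\setminus\{0\}$ there are $m$ and an integer linear map $\mathcal L$ such that the closure of $\mathcal L(\overline{\Gamma^*_m})$ is the closed convex cone generated by $D$. Moreover, every member of $D$ has a positive multiple $\mathcal L(g)$ with $g$ binary linear.

The device of placing programs on a parabola, used below, is also from [9].

**Corollary 14.** *There is a constant $G$ for which the following problem is complete for the computably enumerable sets. Given a pattern $\mathbf R$ with at most $G$ graphs and an integer $d$, is $\rho(\mathbf R)<d$? Equivalently, is $\mu_k(\mathbf R)<2^{dk}$ for some $k$?*

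*Proof.* The two questions are equivalent by Lemma 4. The positive instances are enumerable because $\mu_k$ is computable.

Number programs from $1$. Let $S$ consist of the odd positive integers and the numbers $2i$ such that program $i$ halts. Put $y_s=(1,s,s^2)$, and fix $m$ and $\mathcal L=(\mathcal L_0,\mathcal L_1,\mathcal L_2)$ for $D=\{y_s\mid s\in S\}$.

Given $u=2i$, search for binary linear $g_-$ and $g_+$ whose images are positive multiples of $y_{u-1}$ and $y_{u+1}$. The search terminates because $u\pm1\in S$. Put $g=g_-+g_+$ and $\Lambda=g([m])+1$. Apply Theorem 11 to the forms $-\mathcal L_0,\mathcal L_1,-\mathcal L_2$, taking their values at $g$ as the constants $z_t$. The forms are fixed, so the number of graphs is bounded. We have $\rho(\mathbf R)<d$ iff
$$\Lambda\mathcal L(h)-\mathcal L(g)\ \text{ has strict signs }(-,+,-)\ \text{ for some }h\in K_m.\tag{4}$$
We show that (4) holds iff $u\in S$.

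Suppose $u\notin S$. Let $\psi(\xi)=(u^2-1)\xi_0-2u\xi_1+\xi_2$, so that $\psi(y_s)=(s-u)^2-1$. Then $\psi\ge0$ on $D$, and hence on $\mathcal L(K_m)$. Also $\psi(\mathcal L(g))=0$. Since $\psi$ is negative on every vector with signs $(-,+,-)$, condition (4) fails.

Suppose $u\in S$. The vectors $y_{u-1},y_u,y_{u+1},y_{u+3}$ lie in $\mathcal L(\overline{\Gamma^*_m})$ and span $\mathbb R^3$. They satisfy
$$3y_{u-1}+6y_{u+1}=8y_u+y_{u+3}.$$
So $\mathcal L(g)$ is a combination of all four with positive coefficients, and lies in the interior of $\mathcal L(\overline{\Gamma^*_m})$. Choose $g'\in\overline{\Gamma^*_m}$ such that $\mathcal L(g')-\mathcal L(g)$ has signs $(-,+,-)$. Since $g([m])<\Lambda$, the vector $h=((1-\eta)g+\eta g')/\Lambda$ lies in $K_m$ for small $\eta>0$. It satisfies (4). ∎

## 6 Conclusions and further research

On interpreted systems with $k$ variables per agent, the induced action model of [5] can always be reduced by a factor $2^k$. For patterns with a common root this is exactly optimal. An explicit construction always achieves at most twice the optimal exponent, but no algorithm compares the optimal exponent to a given integer.

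We do not know the least number of graphs for which this comparison is undecidable, nor whether exponents can be computed to any prescribed precision. By Theorem 11, an algorithm for the latter would also approximate linear optima over $K_m$, a question left open in [8, 9]. We have considered a single round. It remains to study how the exponent changes when a pattern is iterated.
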